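\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Optimal Stochastic Acceleration for Nonconvex and Nonsmooth Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when momentum or conjugate directions can improve on proximal SARAH for minimizing an average of $n$ smooth nonconvex functions plus an arbitrary convex term. Let the sum be $L$-average smooth, let its Hessian be $\rho$-Lipschitz, and let $\Delta$ bound the initial gap. For every step $\eta$ with $1/L\le\eta\lesssim\min\{(\rho\eps)^{-1/2},\Delta/\eps^2\}$, the number of component gradients needed to make the gradient mapping $\G_\eta$ smaller than $\eps$ is
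\[
\Theta\Big(n+\frac{\sqrt n\,L\Delta}{\eps^2}\min\Big\{1,\Big(\frac{\sqrt n}{L\eta}\Big)^{1/2}\Big\}\Big).
\]
Up to the threshold $\eta\asymp\sqrt n/L$, no randomized method improves on ProxSARAH, even for quadratic components on a known polytope of polynomial dimension. Beyond the threshold, a new method that applies SARAH only to deviations from its momentum direction is faster, and is optimal. For the trust-region criticality measure and the Frank--Wolfe gap it needs $O(n+n^{3/4}\eps^{-7/4})$ component gradients and $\widetilde O(\eps^{-7/4})$ proximal steps. For quadratic objectives the exponent $7/4$ becomes $3/2$. We also obtain the optimal dependence on the variance of the component Hessians, and an accelerated linear rate under gradient dominance.
\end{abstract}

\section{Introduction}
We study the oracle complexity of the composite problem
\begin{equation}\label{problem}
\min_{w\in\R^d}\Big\{P(w)=f(w)+\varphi(w)=\frac1n\sum_{i=1}^nf_i(w)+\varphi(w)\Big\}.
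\end{equation}
The functions $f_i:\R^d\to\R$ are smooth and need not be convex. The function $\varphi$ is proper, closed and convex, for example an $\ell_1$ penalty or the indicator of a convex set. The cost of a method is the number of component gradients (SFO calls) and proximal steps (PO calls) that it uses to reach an $\eps$-stationary point.

\subsection{Stochastic First-Order Methods}
The SARAH estimator (Nguyen et al., 2017 \cite{sarah}) leads to $O(n+\sqrt n\,\eps^{-2})$ SFO calls for $\varphi=0$ (Fang et al., 2018 \cite{spider}). ProxSARAH (Pham et al., 2020 \cite{proxsarah}) and Prox-SpiderBoost (Wang et al., 2019 \cite{boost}) attain this bound for every $\varphi$. It is optimal under average smoothness alone \cite{spider,zhougu}.

Additional structure allows better bounds. If the negative curvature of $f$ is at most a small number $\ell$, then $\widetilde O(n+n^{3/4}\sqrt\ell\,\eps^{-2})$ calls suffice (Allen-Zhu, 2018 \cite{katx}; see \cite{zhougu} for the lower bound). If $\varphi=0$ and the Hessian is Lipschitz, Agarwal et al. (2017) \cite{agarwal} find approximate local minima with $\widetilde O(n\eps^{-3/2}+n^{3/4}\eps^{-7/4})$ gradients and Hessian-vector products. Q.~Zhou (2026) \cite{qzhou} shows that $\widetilde\Theta(n^{3/4}\eps^{-7/4})$ is the high-accuracy complexity of that task.

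\subsection{Conjugate Gradient and Momentum Methods}
Jin et al. (2019) \cite{cgvr} combined conjugate directions with variance reduction. Wang and Peng (2023) \cite{source} brought this approach to \eqref{problem}. Their methods use SARAH, conjugate directions, a proximal step with averaging, and deterministic restarts, and they outperform ProxSARAH in experiments. The analysis assumes that the norm of the estimator contracts by a fixed factor at every step. That is a hypothesis on the trajectory, so it leaves open whether any such method has a better guarantee than ProxSARAH.

For $n=1$, $\varphi=0$ and a Lipschitz Hessian, momentum gives the rate $\eps^{-7/4}$ (Carmon et al., 2017 \cite{guilty}; Li and Lin, 2023 \cite{lilin}; Cutkosky et al., 2023 \cite{o2nc}). D.~Zhou (2026) \cite{dzhou} proved that it is optimal for deterministic methods. Xie and Wright \cite{xie} obtain this rate, up to a logarithm, for bound constraints and a criterion that is relaxed on nearly active coordinates. The framework in \cite{lur} transfers unconstrained rates to inequality-constrained problems. In the other direction, \cite{barrier} establishes an $\Omega(\eps^{-2})$ barrier for deterministic methods on constrained problems with higher-order smoothness.

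\subsection{Motivation}
We ask whether acceleration and variance reduction can be combined for a general $\varphi$. Two difficulties stand in the way. First, the accelerated finite-sum methods above solve convex subproblems, which they obtain after stepping along negative curvature. In \eqref{problem} such a step may be infeasible, so the subproblems remain nonconvex. Second, the error of SARAH grows with the length of the steps, and momentum works by making the steps long.

The answer depends on the step $\eta$ of the gradient mapping, which is left free in \cite{source}. Let $L$ be the smoothness constant of $f$, let $\sigma^2$ bound the variance of the component Hessians, and put
\begin{equation}\label{N}
\N(\mu)=n+\Big(\sqrt{L\mu}+\min\big\{\sqrt n\,\sigma,\ n^{3/4}\sqrt{\sigma\mu}\big\}\Big)\frac{\Delta}{\eps^2}.
\end{equation}
Under $L$-average smoothness one may take $\sigma=L$. Our results are as follows, and Table~\ref{table} compares them with earlier ones.
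\begin{enumerate}
\item[(a)] We give a method that, for every convex $\varphi$, reaches $\|\G_\eta\|\le\eps$ with $O(\N(\mu))$ SFO calls, where $\mu=\max\{1/\eta,\sqrt{\rho\eps},\eps^2/\Delta\}\le L$. It meets a stronger criterion as well (Theorem~\ref{thm:upper}).
\item[(b)] We prove that every randomized method needs $\Omega(\N(1/\eta))$ calls, already for quadratic components (Theorem~\ref{thm:lower}). The bounds match in all parameters when $\eta\le(\rho\eps)^{-1/2}$. For longer steps our upper bound has the order $n^{3/4}\eps^{-7/4}$ of the smooth case, and we do not prove a matching lower bound there.
\item[(c)] Under a condition implied by the gradient dominance of \cite{source}, we obtain an accelerated linear rate with no hypothesis on the trajectory (Corollary~\ref{cor:pl}).
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{
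\begin{tabular}{llccc}
\hline
Method & Criterion & SFO & PO & Composite\\ \hline
ProxSARAH \cite{proxsarah} & $\G_{1/L}$ & $O(n+n^{1/2}\eps^{-2})$ & $O(\eps^{-2})$ & yes\\
FastCubic \cite{agarwal} & $\nabla f$ & $\widetilde O(n\eps^{-3/2}+n^{3/4}\eps^{-7/4})$ & NA & no\\
Projected Newton-CG \cite{xie} & scaled gradient & $\widetilde O(n\eps^{-7/4})$ & NA & bounds only\\
This paper & $\G_\eta$, $\eta\le\eps^{-1/2}$ & $\Theta(n+\min\{n^{1/2},n^{3/4}\eta^{-1/2}\}\eps^{-2})$ & $\widetilde O(\eta^{-1/2}\eps^{-2})$ & yes\\
This paper & $\chi_1$ & $O(n+\min\{n^{1/2}\eps^{-2},n^{3/4}\eps^{-7/4}\})$ & $\widetilde O(\eps^{-7/4})$ & yes\\
This paper, $f$ quadratic & $\chi_1$ & $\Theta(n+\min\{n^{1/2}\eps^{-2},n^{3/4}\eps^{-3/2}\})$ & $\widetilde O(\eps^{-3/2})$ & yes\\ \hline
\end{tabular}}
\caption{Cost of making the criterion (not its square) at most $\eps$, with $L,\sigma,\rho,\Delta$ omitted. The measure $\chi_1$ is defined in \eqref{chi}. Hessian-vector products count as SFO calls. All rows except the first assume a Lipschitz Hessian.}\label{table}
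\end{table}

\section{Preliminaries}
An SFO call at $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. A PO call returns $\prox_{\alpha\varphi}(w)$ for a chosen $\alpha>0$.

\subsection{SARAH Estimators and Their Error}
Let $x_0,x_1,\dots$ be random points. After $x_t$ is determined, draw a batch $\mathcal B_t$ of $b$ independent uniform indices and set
\begin{equation}\label{sarah}
v_t=\nabla f_{\mathcal B_t}(x_t)-\nabla f_{\mathcal B_t}(x_{t-1})+v_{t-1},\qquad f_{\mathcal B}=\frac1b\sum_{i\in\mathcal B}f_i .
\end{equation}
The sequence $e_t=v_t-v_0-\nabla f(x_t)+\nabla f(x_0)$ is a martingale. Orthogonality of its increments gives the standard bound \cite{sarah,spider}.
\begin{lemma}\label{lem:sarah}
Under Assumption 1 below, $\E\|e_t\|^2\le\frac{\sigma^2}{b}\sum_{j=1}^t\E\|x_j-x_{j-1}\|^2$.
\end{lemma}

\subsection{A Proximal Line Search}
Fix $w_0\in\dom\varphi$ and a direction $d$, and let $y(\alpha)=\prox_{\alpha\varphi}(w_0+\alpha d)$. Then $y(\alpha)\to w_0$ as $\alpha\to0$. Moreover \cite[Theorem 10.9]{beck},
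\begin{equation}\label{mono}
\|y(\alpha)-w_0\|/\alpha\ \text{ is nonincreasing in }\alpha .
\end{equation}
Let $\LS(d,\alpha,R)$ be the first of $y(\alpha),y(\alpha/2),y(\alpha/4),\dots$ that lies within distance $2R$ of $w_0$. This search makes no SFO calls.
\begin{lemma}\label{lem:ls}
If $y=\LS(d,\alpha,R)$ and $\|u-w_0\|\le R$, then
$\varphi(y)-\varphi(u)-\ip d{y-u}\le\frac1\alpha\ip{y-w_0}{u-y}$.
\end{lemma}
\begin{proof}
The optimality condition of the proximal step gives the inequality with the accepted step $\hat\alpha$ in place of $\alpha$. If $\hat\alpha<\alpha$, then $2\hat\alpha$ was rejected, so $\|y-w_0\|>R$ by \eqref{mono}. In that case $\ip{y-w_0}{u-y}\le0$, and $1/\hat\alpha$ may be replaced by $1/\alpha$.
\end{proof}

\subsection{Fundamental Assumptions}
\textbf{Assumption 1 (Smoothness and variance).} The gradient $\nabla f$ is $L$-Lipschitz. For some $\sigma>0$ and all $w,w'\in\R^d$,
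\[
\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(w')-\nabla f(w)+\nabla f(w')\|^2\le\sigma^2\|w-w'\|^2 .
\]
The $L$-average smoothness used in \cite{proxsarah,source}, namely $\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2$, implies this with $\sigma=L$.

\medskip\noindent
\textbf{Assumption 2 (Lipschitz Hessian).} The Hessian $\nabla^2f$ is $\rho$-Lipschitz, with $\rho\ge0$. Nothing is required of the Hessians of the components.

\medskip\noindent
\textbf{Assumption 3 (Initial gap).} The starting point satisfies $P(\widetilde w_0)-\inf P\le\Delta$.

\section{Algorithms}
Algorithm~\ref{alg} describes one cycle, which consists of $K$ epochs of $m$ steps. The full method starts from $\widetilde w_0$ and runs $S$ cycles. Cycle $s$ receives $w_0=\widetilde w_{s-1}$ and returns a candidate $\bar w_s$ and the next center $\widetilde w_s=w^+$. The output is a uniformly chosen candidate.

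The cycles share an \emph{outer estimator} $\A$ of $\nabla f$. Calls number $1,J+1,2J+1,\dots$ to $\A$ are deterministic restarts and return the full gradient. Every other call applies \eqref{sarah}, with a fresh batch of size $b'$, to the argument and value of the previous call.

\begin{algorithm}[h]
\caption{One cycle of Drift-Prox-SARAH}\label{alg}
\begin{algorithmic}[1]
\Require center $w_0\in\dom\varphi$, integers $K,m,b$, reals $\mu,R>0$
\State $T=Km$, \ $\gamma=1/(2T)$, \ $a=K\mu$, \ $z_0=w_0$
\For{$k=0,\dots,K-1$}
\For{$j=0,\dots,m-1$, with $t=km+j$,}
\State $p_t=z_k$ if $j=0$, and $p_t=y_{t-1}$ otherwise
\State $x_t=w_t+\frac\gamma2(p_t-w_0)-j\gamma(z_k-w_0)$\label{drift}
\If{$j=0$}
\State $v_t=\A(x_t)$, \quad $h_k=\A\big(x_t+m\gamma(z_k-w_0)\big)-v_t$
\Else
\State update $v_t$ by \eqref{sarah}
\EndIf
\State $d_t=-\big(v_t+\frac jmh_k\big)+a(z_k-w_0)+ma(p_t-w_0)$
\State $y_t=\LS\big(d_t,\frac1{(m+1)a},2R\big)$
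\State $w_{t+1}=w_t+\gamma(y_t-w_0)$\label{avg}
\EndFor
\State $c_k=\frac1m\sum_{t=km}^{km+m-1}\frac12(w_t+w_{t+1})$
\State $z_{k+1}=\LS\big(-\A(c_k)+3a(z_k-w_0),\frac1{3a},R\big)$\label{extra}
\EndFor
\State draw two independent indices from $\{0,\dots,T\}$ with weights $\frac1T(\frac12,1,\dots,1,\frac12)$; call them $I\le I'$
\State $w^+=w_T,\ \frac12(w_0+w_I),\ \frac12(w_0+w_{I'}),\ 2w_{I'}-w_I$ with probabilities $\frac8{17},\frac4{17},\frac4{17},\frac1{17}$
\State \Return $\bar w=\frac1K\sum_kc_k$ and $w^+$
\end{algorithmic}
\end{algorithm}

The direction $d_t$ adds two earlier directions to the negative gradient estimate. One is renewed at every step and the other once per epoch. Their coefficients are fixed, unlike the Fletcher--Reeves coefficients in \cite{source}.

Step~\ref{drift} controls the variance. Within an epoch the iterates drift by the known vector $\gamma(z_k-w_0)$ per step. We remove this drift before applying SARAH and restore its effect on the gradient through $h_k$. The sampling error then depends only on the deviations $y_t-z_k$, and the proximal term pays for these.

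Step~\ref{avg} deals with negative curvature. A cycle moves only half of the weight away from $w_0$. The extrapolation $2w_{I'}-w_I$ through any two iterates is therefore still a convex combination of $w_0$ and the $y_t$, and can be used whatever $\varphi$ is.

Several ingredients come from earlier work. We express the decrease as an online regret with midpoint gradients, following Cutkosky et al. (2023) \cite{o2nc} and Jiang et al. (2025) \cite{jiang}. Returning the average over a cycle follows \cite{lilin}, and using negative curvature between iterates follows \cite{guilty}. The regularized inner loop with the correction in Step~\ref{extra} is modeled on Carmon et al. (2019) \cite{games}.

\section{Convergence Analysis}
\subsection{Optimality Conditions}
For $w\in\dom\varphi$ let $\psi_w(u)=\ip{\nabla f(w)}{w-u}+\varphi(w)-\varphi(u)$. We use the gradient mapping and the trust-region criticality measure (see Cartis et al., 2011 \cite{cgt}):
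\begin{equation}\label{chi}
\G_\eta(w)=\frac1\eta\big(w-\prox_{\eta\varphi}(w-\eta\nabla f(w))\big),\qquad
\chi_r(w)=\frac1r\max_{\|u-w\|\le r}\psi_w(u).
\end{equation}
If $\varphi=0$, then $\|\G_\eta\|=\chi_r=\|\nabla f\|$. If $\varphi$ is the indicator of a set of diameter $r$, then $r\chi_r$ is the Frank--Wolfe gap.
\begin{lemma}\label{lem:crit}
$\|\G_\eta(w)\|$ is nonincreasing in $\eta$, $\chi_r(w)$ is nonincreasing in $r$, and $\|\G_\eta(w)\|\le\max\{r/\eta,\chi_r(w)\}$.
\end{lemma}
\begin{proof}
The first claim is \eqref{mono}. The second holds because $\psi_w$ is concave and $\psi_w(w)=0$. For $y=w-\eta\G_\eta(w)$, the optimality condition gives $\psi_w(y)\ge\|y-w\|\,\|\G_\eta(w)\|$. If $\|y-w\|>r$, concavity along $[w,y]$ yields $\chi_r(w)\ge\|\G_\eta(w)\|$.
\end{proof}
Thus $\chi_{\eta\eps}\le\eps$ implies $\|\G_\eta\|\le\eps$. We prove the upper bound for the first criterion and the lower bound for the second.

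\subsection{A Useful Lemma}\label{sec:useful}
Consider one cycle. Translate the variables and add a constant to $\varphi$ so that $w_0=0$ and $\varphi(0)=0$. The line search ensures
\begin{equation}\label{radii}
\|z_k\|\le2R,\qquad\|y_t\|\le4R,\qquad\|w_t\|\le2Rt/T .
\end{equation}
It follows that $\|\bar w\|\le R$, $\|c_k\|\le2R$ and $\|w^+\|\le4R$, and that all gradients are evaluated within distance $3R$ of $0$. Define
\begin{gather*}
H=\nabla^2f(0),\qquad q(w)=\ip{\nabla f(0)}w+\tfrac12\ip{Hw}w,\qquad g_t=\nabla q\big(\tfrac12(w_t+w_{t+1})\big),\\
\ell_t(y)=\ip{g_t}y+\varphi(y),\qquad\Phi_t=\gamma\sum_{i<t}\varphi(y_i),\qquad Q_t=q(w_t)+\Phi_t .
\end{gather*}
Since $q$ is quadratic, $Q_t=\gamma\sum_{i<t}\ell_i(y_i)$. We work under the conditions
\begin{equation}\label{cond}
T^2\ge L/\mu,\qquad K^4mb\ge\sigma^2/\mu^2,\qquad\E\|\A(x)-\nabla f(x)\|^2\le\nu^2\ \text{ at every call.}
\end{equation}
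\begin{lemma}\label{lem:regret}
Suppose that Assumptions 1 and 2 and \eqref{cond} hold, and let $\zeta=\nu+\frac92\rho R^2$. For each $t\le T$ there is a random variable $\mathcal E_t$ with $\E\mathcal E_t\le\frac{21}2R\zeta$ such that
\[
Q_t\le\gamma\sum_{i<t}\ell_i(u)+\frac{3\mu}4\|u\|^2+\mathcal E_t\qquad\text{for all }u\in\dom\varphi\text{ with }\|u\|\le R .
\]
\end{lemma}
\noindent The proof is in Appendix A.

\subsection{Analysis of the Inner Loops}
The next theorem shows that a cycle makes the progress of a step of length $R$. No convexity of $f$ is assumed.
\begin{theorem}\label{thm:cycle}
Under the hypotheses of Lemma~\ref{lem:regret},
\[
\E\chi_R(\bar w)\le\frac{17}{2R}\,\E\big[P(w_0)-P(w^+)\big]+3\mu R+80\nu+450\rho R^2 .
\]
\end{theorem}
\noindent The proof is in Appendix B.

\subsection{Complexity of the Full Method}
\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1--3 hold. Let $\eps,r>0$, and suppose that $\mu=\max\{\eps/r,\sqrt{\rho\eps},\eps^2/\Delta\}$ is at most $L$ (otherwise increase $L$ to $\mu$). With $\kappa=\sigma/\mu$, choose
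\begin{gather*}
R=\frac\eps{60\mu},\qquad S=\Big\lceil\frac{17\Delta}{R\eps}\Big\rceil,\qquad J=\Big\lceil\frac{\sqrt n}\kappa\Big\rceil,\qquad b'=\lceil1600\sqrt n\,\kappa\rceil,\\
K=\Big\lceil\Big(\frac\kappa{\sqrt n}\Big)^{1/2}\Big\rceil,\qquad m=\Big\lceil\frac{\sqrt{L/\mu}}K\Big\rceil,\qquad b=\Big\lceil\frac{\kappa^2}{K^4m}\Big\rceil .
\end{gather*}
Then the output $\bar w$ lies in $\dom\varphi$ and satisfies $\E\chi_r(\bar w)\le\eps$, and the method makes $O(\N(\mu))$ SFO calls. If $\sigma\le\sqrt nL$, the expected number of PO calls is
$O\big(\sqrt{L\mu}\,\Delta\eps^{-2}\log(2+L\Delta/\eps^2)\big)$.
\end{theorem}
\begin{proof}
The first two conditions in \eqref{cond} hold by construction. Consecutive arguments of $\A$ are at most $6R$ apart. This includes the passage between cycles, which goes from $c_{K-1}$ to $w^+$. By Lemma~\ref{lem:sarah}, the mean square error of $\A$ is at most
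\[
\frac{36(J-1)\sigma^2R^2}{b'}\le\frac{\sqrt n\,\kappa\,\eps^2}{100\,b'}\le\Big(\frac\eps{400}\Big)^2 .
\]
So \eqref{cond} holds with $\nu=\eps/400$. We also have $R\le r$ and $\rho R^2\le\eps/3600$. Averaging Theorem~\ref{thm:cycle} over the cycles and using Lemma~\ref{lem:crit},
\[
\E\chi_r(\bar w)\le\frac{17\Delta}{2RS}+\frac\eps{20}+\frac\eps5+\frac\eps8\le\eps .
\]

We now count SFO calls. Apart from the first full gradient, a call to $\A$ has amortized cost $O(1+\min\{n,\sqrt n\kappa\})$. A cycle makes $3K$ such calls. Its inner batches cost at most $2Tb\le2T+2\kappa^2/K^3$, and $T\le\sqrt{L/\mu}+K$. If $\kappa\le\sqrt n$, then $K=1$ and $\kappa^2\le\sqrt n\kappa$. If $\kappa>\sqrt n$, then $\kappa^2/K^3\le nK\le2n^{3/4}\sqrt\kappa$. In both cases a cycle costs
\[
O\big(\sqrt{L/\mu}+\min\{\sqrt n\,\kappa,\ n^{3/4}\sqrt\kappa\}\big).
\]
Multiplying by $S=O(\mu\Delta/\eps^2)$ gives $O(\N(\mu))$. The PO calls are counted in Appendix C.
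\end{proof}

When $\sigma=L$ and $\mu\le L/\sqrt n$, the parameters are $J=1$, $m\asymp n^{1/4}$ and $b\asymp n^{3/4}$. The number of sequential steps is $O(\sqrt{L\mu}\,\Delta/\eps^2)$, independently of $n$. If $I$, $I'$ and the output cycle are drawn in advance, the method stores a constant number of vectors.

\paragraph{The Gradient Dominant Case.}
For $\tau>0$ consider the condition
\begin{equation}\label{pl}
P(w)-\inf P\le\Gamma_\tau(w):=\max_u\Big\{\psi_w(u)-\frac1{2\tau}\|u-w\|^2\Big\}\qquad(w\in\dom\varphi).
\end{equation}
This is the proximal Polyak--{\L}ojasiewicz inequality of Karimi et al. (2016) \cite{karimi}, taken at step $\tau$. It holds if $f$ is $1/\tau$-strongly convex. Since $\Gamma_\tau\ge\frac\tau2\|\G_\tau\|^2$, it also follows from $\tau$-gradient dominance as defined in \cite{source}, where $P-\inf P\le\frac\tau2\|\G_\eta\|^2$ is required for all $\eta$.
\begin{corollary}\label{cor:pl}
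Suppose that Assumptions 1--3 and \eqref{pl} hold, and let $\delta\le\Delta/2$. A point with $P(w)-\inf P\le\delta$ can be found with an expected number of SFO calls of order
\[
\big(n+\sqrt{L\tau}+n^{3/4}\sqrt{\sigma\tau}\big)\log\frac\Delta\delta+\tau\big(\lambda+(\sqrt L+n^{3/4}\sqrt\sigma)\sqrt\lambda\big),\qquad\lambda=(\rho^2\Delta/\tau)^{1/4}.
\]
\end{corollary}
\begin{proof}
Suppose that the current gap is at most $\Delta_k=2^{-k}\Delta$, and put $\eps_k^2=\Delta_k/(2\tau)$ and $r=\tau\eps_k$. Apply Theorem~\ref{thm:upper} with accuracy $\eps_k/2$. With probability at least $1/2$ the output has $\chi_r\le\eps_k$. Concavity then gives $\psi_w(u)\le\eps_k\max\{r,\|u-w\|\}$, so $\Gamma_\tau\le\tau\eps_k^2=\Delta_{k+1}$. We test this inequality using one full gradient, one proximal step and values of $\varphi$, and repeat the run if it fails. Here $\mu\le1/\tau+2^{-k/4}\lambda$, so the stage has expected cost $O(n+\tau(\mu+\sqrt{L\mu}+n^{3/4}\sqrt{\sigma\mu}))$. Summing over $k$ proves the claim.
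\end{proof}
The second term does not depend on $\delta$. For $\sigma=L$, the cost of halving the gap is thus eventually $O(n+n^{3/4}\sqrt{L\tau})$, compared with the bound $O(n+\sqrt nL\tau)$ obtained by restarting ProxSARAH.

\section{A Matching Lower Bound}
In this section $\varphi$ is known to the algorithm, and only SFO calls are counted. Queries may be arbitrary points of $\R^d$. Notation from Algorithm~\ref{alg} is no longer in force.

The hard instance is a chain of saturating gates joined by ill-conditioned convex paths, as in Li et al. (2021) \cite{minmax} and \cite{dzhou}. Here the constraints provide the saturation, so the objective is quadratic. A quadratic has no flat regions in which to hide the chain. We therefore plant it in Gaussian matrices, in the spirit of Simchowitz et al. (2018) \cite{pca}. The noise is large on $\R^d$ and negligible on the feasible set.

\subsection{The Hard Instance}
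Fix integers $K,N\ge1$ and let $M=N(K+1)$. Order $M$ scalar variables as
$(t_1,\dots,t_M)=(t_{1,1},\dots,t_{1,K},s_1,\dots,t_{N,1},\dots,t_{N,K},s_N)$, and put $t_0=s_0=1$. We call the $s_g$ \emph{gates} and the $t_{g,l}$ \emph{path variables}. Define
\begin{align*}
V_g&=K^2\sum_{l=2}^K(t_{g,l}-t_{g,l-1})^2+Kt_{g,K}^2,\\
E(t)&=\sum_{g=1}^N\Big[\tfrac12V_g-\sqrt K\,s_{g-1}t_{g,1}-\sqrt K\,s_gt_{g,K}\Big]=:\frac12\sum_{j=1}^Ma_jt_j^2-\sum_{j=1}^Mc_jt_jt_{j-1}.
\end{align*}
Thus $a_j=0$ at gates, $1\le a_j\le2K^2$ on paths, and $0<c_j\le K^2$.

Each scalar is now replaced by a \emph{layer} in $\R^D$. Let $p\le10^{-4}$ be such that $k=pD$ is a positive integer. For $0\le j\le M$, let $\xi_j\in\{0,1\}^D$ have Bernoulli$(p)$ entries, and let $W_j$ be a $D\times D$ standard Gaussian matrix, with all entries independent. Put
\[
e_j=\frac{\xi_j}{\|\xi_j\|},\qquad u_j=\frac{\xi_j-p\mathbf 1}{\sqrt{p(1-p)D}},\qquad B_j=u_ju_{j-1}^\top+\frac5{\sqrt D}W_j\quad(j\ge1),
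\]
where $e_j=0$ if $\xi_j=0$. With $x_0=e_0$ fixed, the objective on $(\R^D)^M$ is
\[
F(x)=\frac12\sum_{j=1}^Ma_j\|x_j\|^2-\sum_{j=1}^Mc_j\ip{x_j}{B_jx_{j-1}} .
\]
Let $X=\sqrt{2/k}\,\{x\in[0,1]^D:\mathbf 1^\top x\le k\}$. The feasible set $\Omega$ is the product of $X$ over the gate layers and of $\Lambda X$ over the path layers. It is not random.

\begin{lemma}\label{lem:land}
There are $\Lambda\ge1$ and $1/p$, polynomial in $M$, with the following property. If $D$ exceeds a polynomial in $M$ and $1/\delta$, then with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $\nabla F$ is $42K^2$-Lipschitz, $F(0)=0$, and $F\ge-9N$ on $\Omega$;
\item[(ii)] every $w\in\Omega$ with $\|w-\Pi_\Omega(w-\nabla F(w))\|\le\frac1{100}$ has $\ip{u_M}{w_M}>\frac32\sqrt p\,\|w_M\|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $D$ exceed a polynomial in $M$, $1/p$ and $1/\delta$. If a randomized algorithm makes at most $M-1$ queries to $(F,\nabla F)$ and outputs $w$, then $|\ip{u_M}{w_M}|\le\frac32\sqrt p\,\|w_M\|$ with probability at least $1-\delta$.
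\end{lemma}
\noindent The proofs are in Appendices D and E.

\subsection{The Complexity of the Problem}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds whenever $0<\sigma\le\sqrt nL$ and $1/L\le\eta\le\Delta/(C\eps^2)$. For every randomized algorithm that makes at most $c\,\N(1/\eta)$ SFO calls, there is an instance on which it outputs a point $w\in\dom\varphi$ with $\|\G_\eta(w)\|\le\eps$ with probability less than $1/2$. The instance satisfies Assumptions 1--3, its components are quadratic, $\varphi$ is the indicator of a polyhedron, and $d$ is polynomial in $n$ and $L\Delta/\eps^2$.
\end{theorem}
\begin{proof}
Take $C=42\cdot202500$ and $\widetilde w_0=0$. It suffices to prove a lower bound for each of the three terms in \eqref{N}.

\emph{The term $n$.} Let $d=1$, $\varphi=0$ and $f_i(w)=w^2/(2\eta)+\theta_iw$. All $\theta_i$ vanish except at one uniformly random index, where $\theta_i=3n\eps U$ with $U$ uniform on $\{1,\dots,8\}$. The gap is at most $288\eta\eps^2\le\Delta$. Different values of $U$ have disjoint sets of solutions, so $n/4$ calls succeed with probability at most $\frac14+\frac18$.

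\emph{The term containing $\sigma$.} Put
\[
\eta'=\max\Big\{\eta,\frac{42\sqrt n}\sigma\Big\},\quad K=\Big\lfloor\Big(\frac{\sigma\eta'}{42\sqrt n}\Big)^{1/2}\Big\rfloor,\quad N=\Big\lfloor\frac\Delta{202500\,\eta'\eps^2}\Big\rfloor,\quad h=\frac{150\,\eta'\eps}{\sqrt n}.
\]
If $N=0$, then $\eta'=42\sqrt n/\sigma$ and $\sqrt n\sigma\Delta/\eps^2=O(n)$, which is already covered. Otherwise we use a direct sum, as in \cite{spider,zhougu}. Take independent copies $F^1,\dots,F^n$ of $F$ with $\delta=1/(10n)$. For $w=(w^1,\dots,w^n)$ let
\[
f_i(w)=\frac{nh^2}{\eta'}F^i(w^i/h),
\]
and let $\varphi$ be the indicator of $(h\Omega)^n$.

Suppose that all copies satisfy Lemma~\ref{lem:land}. Then $\nabla f$ is Lipschitz with constant $42K^2/\eta'\le\sigma/\sqrt n\le L$. The sum is average smooth with constant $42\sqrt nK^2/\eta'\le\sigma$, which implies the variance bound. The gap is at most $9Nnh^2/\eta'\le\Delta$. Block $i$ of $\G_{\eta'}(w)$ equals $h/\eta'$ times the residual in Lemma~\ref{lem:land}(ii), evaluated for $F^i$ at $w^i/h$.

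If the algorithm makes at most $n(M-1)/2$ calls, at least $n/2$ components receive at most $M-1$ calls each. Apply Lemma~\ref{lem:hide} to each copy, regarding the other copies as internal randomness and stopping before an $M$th call. With probability at least $0.8$, all copies satisfy Lemma~\ref{lem:land} and every block with at most $M-1$ calls satisfies the conclusion of Lemma~\ref{lem:hide}. On this event a feasible output has
\[
\|\G_\eta(w)\|\ge\|\G_{\eta'}(w)\|>\sqrt{n/2}\,\frac h{100\eta'}>\eps .
\]
Hence some fixed admissible instance defeats the algorithm with probability at least $0.8$. Finally, $n(M-1)\ge nKN=\Omega(n^{3/4}\sqrt{\sigma/\eta'}\,\Delta/\eps^2)$, which is the required term.

\emph{The term containing $L$.} Apply the last construction with $n=1$ and $\sigma=L$. Then $\eta'\le42\eta$, so $N\ge1$. Let all $n$ components equal the resulting function. Their variance is zero, and $\Omega(\sqrt{L/\eta}\,\Delta/\eps^2)$ calls are needed.
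\end{proof}

\begin{corollary}\label{cor:tight}
Let $0<\sigma\le\sqrt nL$ and $1/L\le\eta\le\min\{(\rho\eps)^{-1/2},\Delta/(C\eps^2)\}$. Under Assumptions 1--3, the randomized SFO complexity of finding $w\in\dom\varphi$ with $\|\G_\eta(w)\|\le\eps$, with probability at least $1/2$, is $\Theta(\N(1/\eta))$. The same holds for $\chi_{\eta\eps}(w)\le\eps$. For $L$-average smooth sums the complexity is
\[
\Theta\Big(n+\frac{\sqrt n\,L\Delta}{\eps^2}\min\Big\{1,\Big(\frac{\sqrt n}{L\eta}\Big)^{1/2}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with accuracy $\eps/2$ and $r=\eta\eps$, so that $\mu\le1/\eta$. Then use Markov's inequality and Lemma~\ref{lem:crit}. The lower bound is Theorem~\ref{thm:lower}, whose instances for $\sigma=L$ are $L$-average smooth.
\end{proof}

\section{Conclusions}
Acceleration and variance reduction can be combined for nonconvex finite sums with an arbitrary convex term, once stationarity is measured at a step longer than about $\sqrt n/L$. For shorter steps, no choice of conjugate parameter, line search or restart improves the worst-case SFO order of ProxSARAH, even on quadratics. For longer steps, Algorithm~\ref{alg} attains the optimal order throughout the range of Corollary~\ref{cor:tight}.

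The results are theoretical. The method needs the constants in Assumptions 1--3, and we have neither optimized the numerical factors nor run experiments. The lower bound uses average smoothness. We do not know whether it persists when every component is individually $L$-smooth.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A. Proof of Lemma \ref{lem:regret}}
\emph{The gradient estimate.} On the ball of radius $3R$ we have $\|\nabla f-\nabla q\|\le\frac92\rho R^2$. Hence every call to $\A$ satisfies $\E\|\A(x)-\nabla q(x)\|\le\zeta$. For $t=km+j$ put $\hat v_t=v_t+\frac jmh_k$ and
\begin{align*}
e_t&=v_t-v_{km}-\nabla f(x_t)+\nabla f(x_{km}),\\
\xi_t&=[v_{km}-\nabla f(x_{km})]+[\nabla f(x_t)-\nabla q(x_t)]+\tfrac jm[h_k-m\gamma Hz_k].
\end{align*}
Then $\E\|\xi_t\|\le3\zeta$. Since $\nabla q(x_t)+j\gamma Hz_k=\nabla q(w_t+\frac\gamma2p_t)$ and $g_t=\nabla q(w_t+\frac\gamma2y_t)$,
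\begin{equation}\label{vhat}
\hat v_t=\nabla q\big(w_t+\tfrac\gamma2p_t\big)+e_t+\xi_t=g_t-\tfrac\gamma2H(y_t-p_t)+e_t+\xi_t .
\end{equation}

\emph{One step.} Let $u\in\dom\varphi$ with $\|u\|\le2R$. Lemma~\ref{lem:ls} gives
\[
\ip{\hat v_t}{y_t-u}+\varphi(y_t)-\varphi(u)\le a\ip{y_t-z_k}{u-y_t}+ma\ip{y_t-p_t}{u-y_t}.
\]
Put $Z=ma\,\mathrm{Id}-\frac\gamma2H$. We have $ma=T\mu\ge L/T\ge\frac\gamma2\|H\|$, so $0\preceq Z\preceq2ma\,\mathrm{Id}$. By \eqref{vhat},
\[
\ell_t(y_t)-\ell_t(u)\le a\ip{y_t-z_k}{u-y_t}+\ip{Z(y_t-p_t)}{u-y_t}+\ip{e_t+\xi_t}{u-y_t}.
\]
Expand the first two terms into squares. Use $\ip{e_t}{u-y_t}\le\frac1{2a}\|e_t\|^2+\frac a2\|u-y_t\|^2$ and $\|u-y_t\|\le6R$. With $\|x\|_Z^2=\ip{Zx}x$, this gives
\[
\ell_t(y_t)-\ell_t(u)\le\frac a2\|u-z_k\|^2+\frac12\|u-p_t\|_Z^2-\frac12\|u-y_t\|_Z^2+\omega_t,
\]
where $\omega_t=\frac1{2a}\|e_t\|^2-\frac a2\|y_t-z_k\|^2+6R\|\xi_t\|$ does not depend on $u$.

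\emph{One epoch.} Let $\mathcal I$ be an initial segment of epoch $k$. The $Z$-terms telescope from $p_{km}=z_k$, so
\begin{equation}\label{segment}
\sum_{t\in\mathcal I}[\ell_t(y_t)-\ell_t(u)]\le\frac{3ma}2\|u-z_k\|^2+\sum_{t\in\mathcal I}\omega_t .
\end{equation}
Within the epoch, $x_{t+1}-x_t=\gamma[\frac32(y_t-z_k)-\frac12(p_t-z_k)]$. Thus
$\|x_{t+1}-x_t\|^2\le\gamma^2(3\|y_t-z_k\|^2+\|p_t-z_k\|^2)$. Lemma~\ref{lem:sarah} yields
\begin{equation}\label{noise}
\E\|e_t\|^2\le\frac{4\sigma^2\gamma^2}b\sum_{i\in\mathcal I}\E\|y_i-z_k\|^2\le\frac{a^2}m\sum_{i\in\mathcal I}\E\|y_i-z_k\|^2\qquad(t\in\mathcal I).
\end{equation}
The last step uses $4m\gamma^2=1/(K^2m)$ and \eqref{cond}. Summing over $t$ shows that $\sum_{t\in\mathcal I}\E\omega_t\le18R\zeta|\mathcal I|$.

\emph{All epochs.} Now let $\|u\|\le R$. The mean of $g_t$ over epoch $k$ is $\nabla q(c_k)$. Put $\xi_k'=\A(c_k)-\nabla q(c_k)$. Lemma~\ref{lem:ls}, applied to Step~\ref{extra}, gives for the sum over the full epoch
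\[
\sum_t[\ell_t(z_{k+1})-\ell_t(u)]\le\frac{3ma}2\big(\|u-z_k\|^2-\|u-z_{k+1}\|^2-\|z_{k+1}-z_k\|^2\big)+3Rm\|\xi_k'\| .
\]
Inequality \eqref{segment} holds on every sample path, so we may use it with the comparator $z_{k+1}$. Adding the two inequalities,
\[
\sum_t[\ell_t(y_t)-\ell_t(u)]\le\frac{3ma}2\big(\|u-z_k\|^2-\|u-z_{k+1}\|^2\big)+\sum_t\omega_t+3Rm\|\xi_k'\| .
\]
Given a time $t\le T$, sum this over the completed epochs and use \eqref{segment} for the remaining steps. The quadratic terms total at most $\frac{3ma}2\|u\|^2$. The other terms do not depend on $u$ and have total expectation at most $21R\zeta T$. Multiplying by $\gamma=1/(2T)$ proves the lemma. \qed

\subsection*{B. Proof of Theorem \ref{thm:cycle}}
We keep the normalization of Section~\ref{sec:useful}. Define
\[
\Theta_1=\max_{\|u\|\le R}\{-\ip{\nabla q(\bar w)}u-\varphi(u)\},\qquad\Theta_2=\ip{\nabla q(\bar w)}{\bar w}+\varphi(\bar w).
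\]
The function in braces is concave and vanishes at $0$, so it is at most $2\Theta_1$ for $\|u\|\le2R$. Since $\|\bar w\|\le R$,
\begin{equation}\label{split}
R\chi_R(\bar w)\le2\Theta_1+\Theta_2+\tfrac12\rho R^3 .
\end{equation}
We have $\gamma\sum_{t<T}\ell_t(u)=\frac12(\ip{\nabla q(\bar w)}u+\varphi(u))$. Apply Lemma~\ref{lem:regret}, first with $t=T$ and then with $u=0$, to obtain
\begin{equation}\label{first}
2\,\E\Theta_1\le-4\,\E Q_T+3\mu R^2+42R\zeta,\qquad\E Q_t\le\tfrac{21}2R\zeta\quad(t\le T).
\end{equation}

To bound $\Theta_2$, put $l_t=\ip{\nabla f(0)}{w_t}+\Phi_t$ and
\[
Q(\alpha,\beta)=q(\alpha w_I+\beta w_{I'})+\alpha\Phi_I+\beta\Phi_{I'} .
\]
Note that
\[
\alpha w_I+\beta w_{I'}=\gamma(\alpha+\beta)\sum_{t<I}y_t+\gamma\beta\sum_{I\le t<I'}y_t .
\]
If $\beta$ and $\alpha+\beta$ lie in $[0,2]$, this is a convex combination of the $y_t$ and $0$, because $2\gamma T=1$. Convexity of $\varphi$ and Taylor's theorem on the ball of radius $4R$ then give
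\begin{equation}\label{model}
P(\alpha w_I+\beta w_{I'})-P(0)\le Q(\alpha,\beta)+\tfrac{32}3\rho R^3 .
\end{equation}
In the same way, $\varphi(w_t)\le\Phi_t$ and $P(w_T)-P(0)\le Q_T+\frac{32}3\rho R^3$.

The point $\bar w$ is the mean of $w_t$ under the law from which the two indices are drawn. By their independence and the convexity of $\varphi$,
\[
\Theta_2\le\E_{I,I'}\big[\tfrac12(l_I+l_{I'})+\ip{Hw_I}{w_{I'}}\big].
\]
Sorting the indices has no effect, since the expression is symmetric. We now use the identity
\[
\tfrac12(l_I+l_{I'})+\ip{Hw_I}{w_{I'}}=Q_I+\tfrac52Q_{I'}-2Q(\tfrac12,0)-2Q(0,\tfrac12)-\tfrac12Q(-1,2).
\]
It is verified by comparing the coefficients of $l_I$, $l_{I'}$, $\ip{Hw_I}{w_I}$, $\ip{Hw_{I'}}{w_{I'}}$ and $\ip{Hw_I}{w_{I'}}$.

The indices are independent of the trajectory, so \eqref{first} gives $\E[Q_I+\frac52Q_{I'}]\le\frac{147}4R\zeta$. Substituting in \eqref{split},
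\[
R\,\E\chi_R(\bar w)\le-\E\big[4Q_T+2Q(\tfrac12,0)+2Q(0,\tfrac12)+\tfrac12Q(-1,2)\big]+3\mu R^2+79R\zeta+\tfrac12\rho R^3 .
\]
The four weights are $\frac{17}2$ times the probabilities that define $w^+$. By \eqref{model}, the first term is at most $\frac{17}2\E[P(0)-P(w^+)]+91\rho R^3$. The theorem follows from $\zeta=\nu+\frac92\rho R^2$. \qed

\subsection*{C. Proof of the PO Bound in Theorem \ref{thm:upper}}
If $\sigma\le\sqrt nL$, then $K\le T=O(\sqrt{L/\mu})$. The number of line searches is therefore $S(T+K)=O(\sqrt{L\mu}\,\Delta/\eps^2)$.

Consider one search, with direction $d$, in a cycle whose center $0$ has gap $\Delta'$. A rejected trial point $y=y(\hat\alpha)$ satisfies $\|y\|>R$ and $\varphi(y)-\ip dy\le-\|y\|^2/\hat\alpha$. Smoothness gives $\varphi(y)+\ip{\nabla f(0)}y+\frac L2\|y\|^2\ge-\Delta'$. Hence
\[
\frac1{\hat\alpha}\le Y:=\frac{\|d+\nabla f(0)\|}R+L+\frac{\Delta'}{R^2}.
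\]
The initial step is at most $1/\mu$, so there are at most $2+\log_2(Y/\mu)$ trials.

By \eqref{radii} and \eqref{noise}, $\E\|e_t\|\le6aR$. Also $\zeta=O(\mu R)$ and $ma=T\mu=O(L)$. With \eqref{vhat} and $\E\|\xi_k'\|\le\zeta$, this gives $\E\|d+\nabla f(0)\|=O(LR)$ for both kinds of search. Since $\chi_R\ge0$, Theorem~\ref{thm:cycle} shows that a cycle increases $\E P$ by at most $R\eps$. So $\E\Delta'\le\Delta+SR\eps=O(\Delta)$. It follows that
\[
\E Y/\mu=O(L/\mu+\mu\Delta/\eps^2)=O(L\Delta/\eps^2),
\]
and Jensen's inequality completes the proof. \qed

\subsection*{D. Proof of Lemma \ref{lem:land}}
\emph{The good event.} Points of $X$ have norm at most $\sqrt2$, and $X$ has at most $(\mathrm e/p)^k$ vertices. We use Chebyshev's inequality, the bound $\Pr(\|W_j\|>3\sqrt D)\le \mathrm e^{-D/2}$, and a Gaussian union bound over pairs of vertices. If $D$ exceeds a polynomial in $M$, $1/p$ and $1/\delta$, then with probability at least $1-\delta$, for all $j$,
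\[
\big|\|\xi_j\|^2-k\big|\le pk,\qquad\|W_j\|\le3\sqrt D,\qquad\max_{x,x'\in X}|\ip x{W_jx'}|\le6\sqrt{k\log(\mathrm e/p)} .
\]
On this event $e_j\in X$, $\|u_j-e_j\|\le2p+\sqrt{2p}\le3\sqrt p$, and $\|B_j\|\le20$. The last bound gives the Lipschitz constant $42K^2$. Moreover,
\[
|\ip x{(B_j-e_je_{j-1}^\top)x'}|\le\omega:=50\sqrt{p\log(\mathrm e/p)}\qquad(x,x'\in X).
\]

Let $\hat F$ be $F$ with each $B_j$ replaced by $e_je_{j-1}^\top$. Its gradient is $4K^2$-Lipschitz. In terms of $t_j=\ip{e_j}{x_j}$,
\[
\hat F(x)=E(t)+\frac12\sum_ja_j\|x_j-t_je_j\|^2 .
\]
On $\Omega$ all $t_j$ are nonnegative and $s_g\le\sqrt2$. The number $\Lambda$ is fixed below as a function of $M$ alone. We then choose an integer $1/p$, polynomial in $M$, such that $4MK^2\Lambda^2\omega\le\frac1{200}$. For all $w,u,y\in\Omega$ this gives
\begin{equation}\label{close}
|F(w)-\hat F(w)|\le\tfrac1{200},\qquad|\ip{\nabla F(w)-\nabla\hat F(w)}{u-y}|\le\tfrac1{200}.
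\end{equation}

\emph{Part (i).} The Cauchy--Schwarz inequality gives
\begin{equation}\label{poincare}
Kt_{g,l}^2\le2V_g\quad\text{for each }l,\qquad\text{and hence}\qquad\sum_lt_{g,l}^2\le2V_g .
\end{equation}
Each bracket in $E$ is therefore at least $\frac12V_g-4\sqrt{V_g}\ge-8$ on $\Omega$. By \eqref{close}, $F\ge-9N$ there.

\emph{Part (ii).} Let $y=\Pi_\Omega(w-\nabla F(w))$, so that $\|y-w\|\le\frac1{100}$. The projection inequality and \eqref{close} give
\begin{equation}\label{vi}
\ip{\nabla\hat F(w)}{u-y}\ge-\tfrac1{100}\|u-y\|-\tfrac1{200}\qquad(u\in\Omega).
\end{equation}
We make three choices of $u$.

First, let $y^\circ$ agree with $y$ on the path layers and vanish on the gates. By \eqref{poincare},
$\ip{\nabla\hat F(y)}{y^\circ}\ge\frac12\|y^\circ\|^2-3\sqrt{KN}\|y^\circ\|$. Taking $u=y-y^\circ$ in \eqref{vi},
\[
\tfrac12\|y^\circ\|^2\le\Big(3\sqrt{KN}+\frac{4K^2+1}{100}\Big)\|y^\circ\|+\tfrac1{200}.
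\]
So there is an absolute constant $C_1\ge1$ with $\|y^\circ\|\le C_1M^2$ and $\|\nabla\hat F(w)\|\le C_1M^4$, whatever $\Lambda$ is. We fix $\Lambda=400C_1^2M^6$.

Second, let $v$ equal $e_j/\sqrt K$ on the layers of path $g$ and vanish elsewhere. Then $\|v\|=1$, and $u=y-y^\circ/\Lambda+v$ lies in $\Omega$ by convexity. From here on, $s$ and $t$ denote the scalar coordinates of $w$. Inequality \eqref{vi} gives
\begin{equation}\label{path}
\sqrt K\,t_{g,K}-s_{g-1}-s_g=\ip{\nabla\hat F(w)}v\ge-\tfrac1{50}.
\end{equation}

Third, let $j$ be the layer of gate $g$, and obtain $u$ from $y$ by replacing $y_j$ with $e_j$. On this layer $\nabla\hat F(w)$ equals $-\theta e_j$, where $\theta=\sqrt K(t_{g,K}+t_{g+1,1})$ and $t_{N+1,1}=0$. Since $\|e_j-y_j\|\le\frac52$, \eqref{vi} gives
\[
\theta\,(1-\ip{e_j}{y_j})\le\tfrac3{100}.
\]

Suppose that $s_{g-1}\ge\frac12$. Then $\theta\ge0.48$ by \eqref{path}, so $\ip{e_j}{y_j}\ge0.9$ and $s_g\ge\frac12$. Starting from $s_0=1$, we conclude that $\ip{e_M}{w_M}\ge\frac12$. As $\|w_M\|\le\sqrt2$ and $p\le10^{-4}$,
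\[
\ip{u_M}{w_M}\ge\tfrac12-3\sqrt{2p}>\tfrac32\sqrt p\,\|w_M\| .
\]
This proves (ii). \qed

\subsection*{E. Proof of Lemma \ref{lem:hide}}
Put $\beta=p/4$ and $\zeta_j=\sqrt D\,u_j$. The entries of $\zeta_j$ are independent, with mean $0$ and variance $1$. They have absolute value at most $p^{-1/2}$ and lie in an interval of length at most $\sqrt{2/p}$.

\emph{Step 1: orthonormal queries.} We tell the algorithm $e_0$ and strengthen the oracle. In round $t$ the algorithm chooses, for each layer $0\le j\le M$, a unit vector $q_j^t$ orthogonal to $q_j^1,\dots,q_j^{t-1}$. It receives all vectors $B_jq_{j-1}^t$ and $B_j^\top q_j^t$. By Gram--Schmidt, one round simulates one query to $(F,\nabla F)$. We treat the output as the choice made in round $M$. Say that round $t$ is a \emph{violation} if
\[
\sum_{s\le t}\ip{u_j}{q_j^s}^2>9\beta\qquad\text{for some layer }j\ge t .
\]
Since $3\sqrt\beta=\frac32\sqrt p$, it suffices to bound the probability of a violation in rounds $1,\dots,M$.

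\emph{Step 2: probes.} A \emph{probe} of layer $j$ with strength $c$ is the vector $c\zeta_j+g$, where $g$ is a fresh standard Gaussian vector. Condition on all $\xi_l$ and on the past answers. The component of $B_jq_{j-1}^t$ in the span of $q_j^1,\dots,q_j^{t-1}$ is determined by earlier answers. The block of $W_j$ orthogonal to all earlier left and right queries is still standard Gaussian. So the remaining component is distributed as the projection of $5/\sqrt D$ times a probe of layer $j$ with strength $\ip{u_{j-1}}{q_{j-1}^t}/5$. In the same way, $B_j^\top q_j^t$ is then generated by a probe of layer $j-1$ with strength $\ip{u_j}{q_j^t}/5$. The whole interaction is thus a function of $e_0$, the internal randomness, and the outputs of at most $2M^2$ probes.

Round every strength toward zero to a multiple of $1/D$. Since $\|\zeta_j\|\le\sqrt{D/p}$, this changes the joint law of the $\xi_l$ and the probe outputs by at most $M^2/\sqrt{pD}$ in total variation. There are at most $(3D^2)^{2M^2}$ sequences of rounded strengths. We analyze the rounded process and stop it at the first violation, before that round is answered.

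\emph{Step 3: a fixed source for the early probes.} Call a probe of layer $j$ \emph{early} if it occurs in a round $t<j$. Its strength comes from layer $j-1$ or $j+1$, and both indices are at least $t$. Until the process stops, the squared strengths of the early probes of layer $j$ therefore sum to at most $18\beta/25\le\beta$.

Let $Y_j(\theta)=\theta\zeta_j+\mathsf B_j(\theta)$ for $0\le\theta\le\beta$, where the $\mathsf B_j$ are independent standard Brownian motions in $\R^D$. Answer an early probe of strength $c\ne0$ by $(Y_j(\theta+c^2)-Y_j(\theta))/c$, where $\theta$ is the sum of the squared strengths used so far for this layer. By independence of increments, this has the correct conditional law. All other probes use independent Gaussian vectors drawn in advance.

Fix a deterministic sequence of rounded strengths that respects these budgets, and run the process with the strengths prescribed. In this run, $q_j^1,\dots,q_j^j$ depend on $\zeta_j$ only through $Y_j$. Given $Y_j$ and all the randomness that is independent of $(\zeta_j,Y_j)$, the entries of $\zeta_j$ are independent, with mean $m_j=\E[\zeta_j\mid Y_j(\beta)]$. Hoeffding's inequality gives, for $s\le j$,
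\begin{equation}\label{hoeffding}
\Pr\big(\ip{\zeta_j-m_j}{q_j^s}^2>\beta D/M\big)\le2\exp\big(-p^2D/(4M)\big).
\end{equation}

\emph{Step 4: the posterior mean.} Let $\zeta,\zeta'$ be independent copies of one entry of $\zeta_j$. Let $z$ be a standard Gaussian variable, and put $\mathcal L=\exp(\sqrt\beta\,\zeta z-\beta\zeta^2/2)$. Jensen's inequality gives $\E_\zeta\mathcal L\ge \mathrm e^{-\beta/2}$. The second moment of an entry of $m_j$ is therefore
\[
\E_z\frac{(\E_\zeta[\zeta\mathcal L])^2}{\E_\zeta\mathcal L}\le \mathrm e^{\beta/2}\,\E\big[\zeta\zeta'(\mathrm e^{\beta\zeta\zeta'}-1)\big]\le\beta\,\mathrm e^{\beta/2+\beta/p}\le2\beta .
\]
Here we used $\E\zeta\zeta'=0$ and $x(\mathrm e^{\beta x}-1)\le\beta x^2\mathrm e^{\beta|x|}$. The squared entries of $m_j$ are independent and lie in $[0,1/p]$. By Hoeffding's inequality, $\Pr(\|m_j\|^2>4\beta D)\le\exp(-p^4D/2)$.

\emph{Step 5: conclusion.} Suppose that $\|m_j\|^2\le4\beta D$ for all $j\ge1$, and that the event in \eqref{hoeffding} occurs for no prescribed sequence and no $s\le j$. Up to its stopping time, the actual process coincides with one of the prescribed runs, namely the one given by its own strengths padded with zeros. For every round $t$ that it reaches and every $j\ge t$,
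\[
\Big(\sum_{s\le t}\ip{u_j}{q_j^s}^2\Big)^{1/2}\le\frac{\|m_j\|}{\sqrt D}+\sqrt\beta\le3\sqrt\beta .
\]
So no violation occurs. The probability of a violation in the original process is at most
\[
\frac{M^2}{\sqrt{pD}}+2M^2(3D^2)^{2M^2}\mathrm e^{-p^2D/(4M)}+M\mathrm e^{-p^4D/2}.
\]
This is less than $\delta$ once $D$ exceeds a polynomial in $M$, $1/p$ and $1/\delta$. \qed

\end{document}
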